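# When Neighborhood Matters: Sharp Asymptotic Limits of the Set-wise Friendship Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage seeding recruits a small random set of users $X$ in order to reach its neighborhood $N(X)$. The strategy is justified by the set-wise friendship paradox (FP), which asserts that the expected average degree of $N(X)$ is at least the average degree $d$ of the network. Both the size and the total degree of $N(X)$ are random, and the existing argument replaces them by their means.

In this paper, we determine what happens without that replacement. We consider connected undirected networks with $n$ users, each sampled independently with probability $p\to0$, where $k=pn\to\infty$. The set-wise FP can fail. However, the expected average degree of $N(X)$ is always at least $\big(1-\frac{1+o(1)}{108k^2}\big)d$, and this bound is attained whenever $k=o(\sqrt n)$. We also locate the density at which failure begins. If $\log d=o(k)$ and $d\le(1-\varepsilon)\sqrt{2n}$, the paradox holds with no loss. If $\log n=o(k)$ and $k=o(\sqrt n)$, it fails in some networks with $d\sim(1+\varepsilon)\sqrt{2n}$. Neither guarantee restricts the maximum degree or the shape of the degree distribution.

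## 1 Introduction

A company that promotes a product in a social network can often contact only a few users. Two-stage seeding spends part of the budget on these users and the rest on their friends [1], [7], [8]. The reason to expect a gain is the friendship paradox [2]: friends tend to have more connections than typical users.

The classical paradox concerns the friends of one user, whereas a campaign pools the friends of many. Feng *et al.* [1, Lemma 1] therefore stated a set-wise version for every connected network and sampling probability $p\to0$. If the network is fixed, a nonempty sample is eventually a single user, and the statement follows from the point-wise paradox. The case relevant to seeding is a small fraction of a large network, so that the sample has many users. In that case the argument of [1] evaluates a ratio of expectations, while the statement concerns the expectation of a ratio.

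We ask: *in which networks is the set-wise FP true, and how badly can it fail?* There are three difficulties.

**Random Denominator:** A user in a tight community enters $N(X)$ together with the whole community. This reduces the user's weight in the average.

**Hubs:** One sampled hub can change $|N(X)|$ by a constant factor, so concentration cannot be assumed.

**Cancellation:** The sign is decided by two small terms of opposite sign. In sparse networks, both can be far smaller than the fluctuations of the sample.

Our contributions, all for connected networks with $p\to0$ and $k=pn\to\infty$, are as follows.

- We show that every counterexample is nearly regular. We then give an exact representation that separates the benefit of a high degree from the cost of overlapping neighborhoods.
- We prove that the relative loss is at most $(1+o(1))/(108k^2)$, and we construct networks attaining it when $k=o(\sqrt n)$ (Theorem 1).
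- We find the average degree at which counterexamples first appear when $\log n=o(k)$ and $k=O(\sqrt n)$ (Theorem 2). If also $k=o(\sqrt n)$, it is asymptotically $\sqrt{2n}$, independently of $k$.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem, Section 5 develops the estimates, and Section 6 gives the main theorems. Section 7 concludes. The lemmas are proved in the supplementary material.

## 2 Related Work

Feld [2] showed that an endpoint of a random edge has at least the average degree in expectation. Kramer *et al.* [3], Jackson [4] and Cantwell *et al.* [5] proved the same for a random friend of a random user, which is the case $|X|=1$. Lemma 1(c) below adapts their edge symmetrization. Higham *et al.* [9] treat other attributes, and Lee and Jo [10] give a recent survey.

Seeman and Singer [7] and Badanidiyuru *et al.* [8] designed seeding algorithms motivated by the FP. Lattanzi and Singer [6] proved degree gaps between a sample and its neighbors in perturbed power-law networks. Kurant *et al.* [11] computed the degree bias of breadth-first sampling in random graphs. The closest work is [1], whose statement concerns arbitrary networks.

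The difference between an expected ratio and a ratio of expectations is the classical bias of a ratio estimator [12]. The auxiliary measure in Section 5.2 is a lattice Widom–Rowlinson model [13]. Our contribution is to determine the sign and the worst-case size of the resulting degree gain over arbitrary networks. To our knowledge, neither was known.

## 3 Model

The network $G(V,E)$ is simple, undirected and connected, with $n\ge2$ users. User $v$ has neighborhood $N(v)$, degree $d_v$ and closed neighborhood $N[v]=N(v)\cup\{v\}$. The average degree of a nonempty set $Y$ is $\bar d(Y)$, and $d=\bar d(V)$.

Each user joins $X$ independently with probability $p=1-q$. As in [1], $N(X)=\bigcup_{x\in X}N(x)\setminus X$. By connectivity, $N(X)$ is empty only if $X=\emptyset$ or $X=V$.

**Table 1: Frequently Used Notations**

| Symbol | Meaning |
|---|---|
| $k=pn$ | Expected sample size |
| $M$ | Size of $N(X)$ |
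| $Z=V\setminus(X\cup N(X))$ | Unreached users |
| $c_v=d_v-d$ | Degree deviation, with positive and negative parts $c_v^\pm$ |
| $A=\frac1n\sum_vc_v^+=\frac1n\sum_vc_v^-$ | Irregularity of the network |
| $D_v=d_v+1$, $t=d+1$ | Closed degree and its average |
| $\lambda=-d\ln q$, $\mu=n(1-e^{-\lambda})$ | Sampling intensity and scale of $M$ |
| $\pi_v=q(1-q^{d_v})$ | Probability that $v\in N(X)$ |

## 4 Problem Formulation

The *degree gain* is
$$\Gamma=\mathbb E\big[\bar d(N(X))-\bar d(X);\ M>0\big],$$
where $\mathbb E[Y;\mathcal A]$ means $\mathbb E[Y\mathbf 1_{\mathcal A}]$. The set-wise FP is the inequality $\Gamma\ge0$. By symmetry, $\mathbb E[\bar d(X)\mid M>0]=d$. Hence
$$\Gamma=\sum_vc_vw_v,\qquad w_v=\mathbb E\big[1/M;\ v\in N(X)\big].\tag{1}$$

**All asymptotic statements concern sequences $(G,p)$ with $p\to0$ and $k\to\infty$.** Estimates are uniform over users. Since $\mathbb P(M>0)\to1$, conditioning on $M>0$ changes $\Gamma$ only by a factor $1+o(1)$. A sequence is *nearly regular* if $A=o(d)$.

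The answer is governed by the parameter
$$\theta=\frac dk\,\rho(\lambda),\qquad \rho(\lambda)=1-\frac{\lambda}{e^\lambda-1}.\tag{2}$$
We have $\lambda\sim pd$ and $\rho(\lambda)\le\min\{1,\lambda/2\}$. Moreover, $\rho(\lambda)\sim\lambda/2$ as $\lambda\to0$.

## 5 Analysis of the Degree Gain

### 5.1 Properties of Counterexamples

Let $m=\sum_v(1-q^{d_v})$. Then $\mathbb EM\le m\le\mu$, the second inequality by Jensen's inequality. We start with three rough bounds on the weights.

**Lemma 1.** *For every user $v$ and every set of the form $H=\{v:d_v>y\}$,*
$$\text{(a) } w_v\ge\frac{\pi_v^2}{m},\qquad 
\text{(b) } d_vw_v\ge\sum_{x\in N(v)}\frac{\pi_v}{\min\{n,m+d_x\}},\qquad
\text{(c) } \sum_{v\in H}d_vw_v\ge\sum_{v\in H}\frac{d_v\pi_v}{m+d_v}.$$

These bounds lead to the exclusion of all substantially irregular networks.

**Lemma 2.** *A sequence with $\Gamma\le0$ is nearly regular. If also $\lambda\to\infty$, then $\Gamma\ge-d\,e^{-(1-o(1))\lambda}$.*

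### 5.2 The Blocking Representation

For $s\ge0$, let $\Psi(s)=\mathbb Ee^{-sM}$. Let $\mathbb P_s$ be the law of $X$ reweighted by $e^{-sM}/\Psi(s)$. Since $1/M=\int_0^\infty e^{-sM}ds$,
$$w_v=\int_0^\infty\Psi(s)\,\mathbb P_s(v\in N(X))\,ds.\tag{3}$$

Given $X\sim\mathbb P_s$, put each user of $Z$ into a set $T$ independently with probability $1-e^{-s}$. Call the users in $B=\bigcup_{y\in T}N[y]$ *blocked*. Define
$$\beta_x=\mathbb P_s(x\in B),\qquad\bar\beta_v=\frac1{D_v}\sum_{x\in N[v]}\beta_x,\qquad z_v=\mathbb P_s(v\in Z),$$
$$r=e^{-h}=\frac q{q+pe^s},\qquad u_v=r^{D_v},\qquad u=r^t,\qquad\xi_v=z_v-u_v.$$
Finally, let $f_0(y)=ye^{-y}$ and $f_1(y)=1-e^{-y}-ye^{-y}$.

**Lemma 3.** *For every $s>0$ and all users $v,x$,*
$$\mathbb P_s(v\in N(X))=r-u_v-\xi_v+(1-r)\beta_v,\tag{4}$$
$$\beta_x=1-\mathbb E_se^{-s|N[x]\cap Z|}\le s\sum_{y\in N[x]}z_y\le sD_x,\tag{5}$$
$$\xi_v=\big(f_0(hD_v)+\chi_vf_1(hD_v)\big)\bar\beta_v\quad\text{for some }\chi_v=\chi_v(s)\in[0,1].\tag{6}$$

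The coefficient $\chi_v$ measures the tendency of the neighbors of $v$ to be blocked together. The representation also supplies the concentration that we need.

**Lemma 4.** *Suppose the sequence is nearly regular, $s_0t\to0$ and $s_0\mu\to\infty$. Uniformly for $s\le s_0$, we have $e^{-s\mu}\le\Psi(s)\le e^{-(1-o(1))s\mu}$. Consequently,*
$$\int_0^{s_0}\Psi\,ds\sim\mu^{-1},\qquad\int_0^{s_0}s\Psi\,ds\sim\mu^{-2}.$$

### 5.3 Degree Variance versus Overlap

Define a truncated degree variance by
$$Q=\frac1n\sum_v|c_v|\min\{|c_v|,L\},\qquad L=k^{-1/4}\min\{d,1/p\}.$$
If $\lambda^2=o(k)$, then $\theta\le d/k\le(1+\lambda)k^{-3/4}L=o(L)$.

Because degrees are integers, every $y>0$ satisfies
$$\sum_v|c_v|\min\{|c_v|,y\}\ge\min\{y,1\}\,nA.\tag{7}$$
To see this, let $\phi$ be the fractional part of $d$. Positive deviations are at least $1-\phi$, and negative ones have size at least $\phi$. For $y=1$ the sum is therefore at least $(1-\phi)nA+\phi nA$. The general case follows.

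The next lemma is the main estimate. Note that $\mu/t=\Theta(k/(1+\lambda))$, so a suitable $s_0$ exists.

**Lemma 5.** *Suppose the sequence is nearly regular and $\lambda^2=o(k)$. Let $\omega\to\infty$ with $\omega=o(k/(1+\lambda))$. Choose $s_0$ with $s_0t\to0$ and $\omega=o(s_0\mu)$.*

*(1) We have*
$$\Gamma\ge\frac p{e^\lambda-1}\Big[(1-o(1))Q-(1+o(1))\theta A\Big]-d\,e^{-\omega}\min\{1,kA\}.$$

*(2) Suppose also that $\lambda=O(1)$, that all $|c_v|\le L$, and that $\chi_v=\mathbf 1\{c_v>0\}+o(1)$ uniformly for $0<s\le s_0$. Then*
$$\Gamma=\frac p{e^\lambda-1}\Big[(1+o(1))Q-(1+o(1))\theta A\Big]+O(de^{-\omega}).$$

## 6 Limits of the Set-wise Friendship Paradox

### 6.1 The Extremal Networks

Lemma 5 suggests placing half of the users in cliques and giving them a slightly higher degree than the others. The other half should have few common friends.

**Lemma 6.** *Let $\ell\to\infty$ be even with $p\ell=O(1)$, and let $j$ be an integer with $1\le j=o(\ell)$. There are connected $n$-user networks, with all degrees in $\{\ell,\ell+j\}$, that have the following property. If $j=O(\theta)$, $\omega\to\infty$ and $\omega=o(k)$, then*
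$$\Gamma=\frac{pj}{4(e^\lambda-1)}\Big[(1+o(1))j-(1+o(1))\theta\Big]+O(de^{-\omega}).$$

### 6.2 The Worst-Case Loss

**Theorem 1.** *Let $p\to0$ and $k=pn\to\infty$.*

*(1) Every sequence of connected networks satisfies*
$$\Gamma\ge-(1+o(1))\frac d{108k^2}.$$

*(2) If $k=o(\sqrt n)$, some sequence of connected networks has $\Gamma\sim-d/(108k^2)$.*

*Proof.* Put $x=\lambda/(e^\lambda-1)\in(0,1)$. By (2),
$$\frac{p\theta^2}{16(e^\lambda-1)}\sim\frac d{16k^2}\,x(1-x)^2\le\frac d{16k^2}\cdot\frac4{27}=\frac d{108k^2},\tag{8}$$
with equality in the middle step at $x=1/3$.

(1) By passing to subsequences, we may assume that $\Gamma\le0$, and that either always $\lambda>3\ln k$ or always $\lambda\le3\ln k$. In the first case, Lemma 2 gives $\Gamma\ge-o(d/k^2)$.

In the second case, Lemma 2 allows us to apply Lemma 5 with $\omega=\sqrt k$. For $\theta'\sim\theta=o(L)$,
$$Q-\theta'A=\frac1n\sum_v|c_v|\Big(\min\{|c_v|,L\}-\frac{\theta'}2\Big)\ge-\frac{\theta'^2}{16}.$$
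The claim follows from (8).

(2) Let $\lambda_*>0$ solve $e^{\lambda_*}=1+3\lambda_*$. Apply Lemma 6 with $\ell\sim\lambda_*/p$, $j=\lfloor\ell/(3k)\rfloor$ and $\omega=\sqrt k$. Here $j=\Theta(n/k^2)\to\infty$, $x\to1/3$ and $\theta\sim2j$. Thus $-\Gamma$ is asymptotic to the left side of (8). ∎

### 6.3 The Density Threshold

The best degree difference in the construction is $j\approx\theta/2$, and a loss requires $j<\theta$. Since $j$ is an integer, this suggests a threshold at $\theta=1$.

**Theorem 2.** *Let $p\to0$ and $k=pn\to\infty$. Fix $\varepsilon\in(0,1)$ and $\tau>1$.*

*(1) Suppose $\log d=o(k)$, $pd^2=o(n)$ and $\theta\le1-\varepsilon$. Then eventually $\Gamma\ge0$, with equality only for regular networks.*

*(2) If $\log n=o(k)$ and $k=O(\sqrt n)$, there are connected networks with $\theta\to\tau$ and $\Gamma<0$. Their degrees take two consecutive values.*

*Proof.* (1) Regular networks have $\Gamma=0$. Suppose that $A>0$ and $\Gamma\le0$ along a subsequence. It is nearly regular by Lemma 2, and $pd^2=o(n)$ gives $\lambda^2=o(k)$.

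We have $(1+\lambda)(\lambda+\log(kd))=o(k)$. For $\lambda\le1$ this follows from $\log d=o(k)$. For $\lambda>1$ it follows because $\theta\le1$ forces $d=O(k)$. We may therefore apply Lemma 5 with $\lambda+\log(kd)=o(\omega)$.

By (7), $Q\ge\min\{L,1\}A$. Eventually $\theta\le(1-\varepsilon)\min\{L,1\}$, since $\theta=o(L)$. Also $L\ge k^{-1/4}$ and $p/(e^\lambda-1)\ge e^{-\lambda}/(2d)$. Hence
$$\Gamma\ge A\Big(\frac{\varepsilon e^{-\lambda}}{4dk^{1/4}}-dk\,e^{-\omega}\Big)>0,$$
a contradiction.

(2) As a function of a real $d$, the parameter $\theta$ is continuous and of order $\min\{d/k,d^2/n\}$. So $\theta=\tau$ has a solution of order $\sqrt n$. Round it to an even integer $\ell$. Apply Lemma 6 with $j=1$, $\log n=o(\omega)$ and $\omega=o(k)$. The main term is negative and of order $n^{-1/2}$, and it dominates the error. ∎

**Corollary 1.** *Let $p\to0$ and $k\to\infty$, and fix $\varepsilon\in(0,1)$. If $\log d=o(k)$ and $d\le(1-\varepsilon)\sqrt{2n}$, the set-wise FP eventually holds. If $\log n=o(k)$ and $k=o(\sqrt n)$, it fails for some connected networks with $d\sim(1+\varepsilon)\sqrt{2n}$.*

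*Proof.* We always have $\theta\le(1+o(1))d^2/(2n)$, with asymptotic equality if $\lambda\to0$. Apply Theorem 2, taking $\tau=(1+\varepsilon)^2$ in part (2). ∎

## 7 Conclusion and Future Work

For samples that are large but form a vanishing fraction of the network, the set-wise FP is not universal. It nevertheless remains a sound basis for two-stage seeding. Its relative loss is at most about $1/(108k^2)$, and there is no loss below average degree $(1-\varepsilon)\sqrt{2n}$ when $\log d=o(k)$.

Our results are asymptotic. They leave open the sharp constants for bounded $k$ and for fixed $p$. We also have not shown that the threshold $\theta=1$ is sharp when $k$ is much larger than $\sqrt n$.

## Supplementary Material: Missing Proofs

### S.1 Proof of Lemma 1

(a) By Cauchy–Schwarz, $\pi_v^2\le w_v\,\mathbb EM\le w_vm$.

(b) Order $N(v)$ uniformly at random, and let $x$ be its first sampled user. Given $v\in N(X)$, this user is uniform on $N(v)$. Condition further on the order and on $x$. Then $v$ and the predecessors of $x$ are unsampled, $x$ is sampled, and everyone else is sampled independently.

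We can thus couple $X\subseteq X'\cup\{x\}$ with an unconditioned sample $X'$. Since $\mathbb E|\bigcup_{y\in X'}N(y)|=m$, the conditional mean of $M$ is at most $\min\{n,m+d_x\}$. Apply Jensen's inequality to $1/M$.

(c) Sum (b) over $v\in H$, using the denominator $m+d_x$. If $x\notin H$, then $d_x\le d_v$. For an edge inside $H$, the rearrangement inequality gives
$$\frac{\pi_v}{m+d_x}+\frac{\pi_x}{m+d_v}\ge\frac{\pi_v}{m+d_v}+\frac{\pi_x}{m+d_x}.\qquad∎$$

### S.2 Proof of Lemma 2

We may assume that $\lambda$ has a limit in $[0,\infty]$. Since $\sum_vw_v\le1$, the hypothesis and Lemma 1(a) give
$$\sum_vd_vw_v\le d,\qquad\sum_vd_v\pi_v^2\le dm.\tag{9}$$
Put $U=\sum_vq^{d_v}$ and define $d_0$ by $U=nq^{d_0}$. By convexity, $d_0\le d$.

**(i) $\lambda\to0$.** As $m\le\lambda n$, (9) shows that the users with $pd_v>\lambda^{1/4}$ have total degree $o(nd)$. Write $\delta_v=d_v/d$. Every other user has $\pi_v\sim pd_v$. Since $m\le kd$, such a user satisfies
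$$\frac{n\pi_v}{m+d_v}\ge(1-o(1))\frac{k\delta_v}{k+\delta_v}\ge(1-o(1))\min\{\delta_v,3\}.$$
Lemma 1(c) with $H=V$ now gives $\sum_v\delta_v\min\{\delta_v,3\}\le n+o(n)$. Subtracting $\sum_v(2\delta_v-1)=n$ leaves
$$\sum_{\delta_v\le3}(\delta_v-1)^2+\sum_{\delta_v>3}(\delta_v+1)=o(n).$$
This implies $A=o(d)$.

**(ii) $\lambda$ has a finite positive limit.** Put $a_v=1-q^{d_v}$ and $\bar a=m/n=1-q^{d_0}$. Users of degree at least $d/2$ carry at least half of the total degree, so (9) gives $\bar a=\Omega(1)$. Thus $\bar a$ is bounded away from $0$ and $1$, and $d_0=\Theta(d)=\Theta(n/k)$.

Let $H=\{v:d_v>nk^{-1/4}\}$. Then $|H|\le k^{1/4}d$, so $H$ spans $o(nd)$ edges. In Lemma 1(b), bound the denominator by $n$ for $x\in H$ and by $(1+o(1))m$ otherwise. With (9), this gives
$$\sum_vd_v(a_v-\bar a)-(1-\bar a)\sum_{x\in H}\sum_{v\in N(x)}a_v\le o(nd).$$
The first sum equals $\sum_v(d_v-d_0)(a_v-\bar a)$. Its terms are nonnegative, and the term of $x\in H$ is $(1-o(1))(1-\bar a)d_x$. Hence
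$$\sum_{v\notin H}(d_v-d_0)(a_v-\bar a)+(1-\bar a)\sum_{x\in H}\sum_{v\in N(x)}q^{d_v}=o(nd).$$

For fixed $\varepsilon>0$, $|a_v-\bar a|$ is bounded below when $|d_v-d_0|\ge\varepsilon d$. So the first sum yields $\sum_{v\notin H}|d_v-d_0|=o(nd)$. In particular, users outside $H$ with degree above $2d_0$ have total degree $o(nd)$. The second sum shows that only $o(nd)$ edges join $H$ to users of degree at most $2d_0$. Therefore $H$ has total degree $o(nd)$. We conclude that $\sum_v|d_v-d_0|=o(nd)$, and so $A=o(d)$.

**(iii) $\lambda\to\infty$.** Let $W=V\setminus X$. By symmetry, $\mathbb E[\bar d(W)\mid M>0]=d$. When $M>0$,
$$\bar d(N(X))-\bar d(W)=\frac1{|W|}\sum_{v\in Z}\big(\bar d(N(X))-d_v\big).$$
Given $v\in Z$, the size $|W|$ stochastically dominates $1+\mathrm{Bin}(n-1,q)$, whose reciprocal has mean at most $1/(nq)$. Also $\sum_vd_vq^{d_v}\le d_0U$, by concavity of $y\ln(1/y)$. Therefore
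$$\Gamma\ge\frac1n\mathbb E\big[|Z|\,\bar d(N(X));M>0\big]-\frac{d_0U}n.\tag{10}$$

Suppose that $d_0\le(1-3\varepsilon)d$ along a subsequence, for a fixed $\varepsilon>0$. Let $\mathbb P^*$ be the law of $X$ reweighted by $|Z|/\mathbb E|Z|$, where $\mathbb E|Z|=qU$. Then
$$\mathbb E^*\big(\bar d(Z)-(1-2\varepsilon)d\big)^+\le\frac1U\sum_vq^{d_v}\big(d_v-(1-2\varepsilon)d\big)^+\le de^{-\varepsilon\lambda}.$$
Moreover, $\mathbb P^*$ is a mixture of the laws conditioned on $v\in Z$, so $\mathbb E^*\sum_{x\in X}d_x\le pnd$.

By Markov's inequality, $\bar d(Z)\le(1-\varepsilon)d\le\bar d(W)$ with $\mathbb P^*$-probability $1-o(1)$. On this event $Z\notin\{\emptyset,V\}$, so $M>0$ and $\bar d(N(X))\ge(1-\varepsilon)d$. Then (10) gives $\Gamma>0$, a contradiction.

Hence $d_0\sim d$, and (10) gives $\Gamma\ge-dq^{d_0}=-de^{-(1-o(1))\lambda}$. Finally, for each fixed $\varepsilon>0$, at most $Uq^{-(1-\varepsilon)d}=o(n)$ users have degree below $(1-\varepsilon)d$. Thus $A=o(d)$. ∎

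### S.3 Proof of Lemma 3

Call $(X,T)$ admissible if the two sets are disjoint and no edge joins them. Since $M+|Z|=n-|X|$, the probability of an admissible pair is proportional to
$$(pe^s/q)^{|X|}(e^s-1)^{|T|}.$$
Thus, given $T$, blocked users are unsampled and every other user is sampled independently with probability $1-r$. In particular, $\mathbb P_s(v\in X)=(1-r)(1-\beta_v)$, which gives (4). Conditioning on $X$ instead gives (5).

Let $J=|N[v]\cap B|$. Then $z_v=\mathbb E_sr^{D_v-J}$ and $\mathbb E_sJ=D_v\bar\beta_v$. A convex function lies between its tangent and its chord, so
$$u_v(1+hJ)\le r^{D_v-J}\le u_v+(1-u_v)J/D_v.\tag{11}$$
Taking expectations proves (6). ∎

### S.4 Proof of Lemma 4

The lower bound follows from Jensen's inequality and $\mathbb EM\le\mu$. Since $-(\ln\Psi)'=\mathbb E_sM$, it remains to show that $\mathbb E_sM\ge(1-o(1))\mu$ uniformly for $s\le s_0$. By (5),
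$$\sum_vD_v\bar\beta_v=\sum_xD_x\beta_x\le2s_0t\cdot nt+\sum_{D_x>2t}D_x=o(nt).$$
So all but $o(n)$ users have $d_v\sim d$ and $\bar\beta_v=o(1)$. Since $h\sim p$, (4) and (6) give for these users
$$\mathbb P_s(v\in N(X))\ge r(1-r^{d_v})-(1-r^{d_v+1})\bar\beta_v=(1-o(1))(1-e^{-\lambda}).$$
Summing over them completes the proof. ∎

### S.5 Proof of Lemma 5

We may assume that $\lambda$ has a limit in $[0,\infty]$. Put $\sigma=s_0t\to0$. All integrals below are over $[0,s_0]$, and all estimates are uniform on this interval.

We have $h=-\ln q+O(ps)$. Hence $p\le h\sim p$ and $u\sim e^{-\lambda}$. Define the *surplus* of $v$ by $g_v=c_v(u-u_v)$. Since $g_v\ge u|c_v|(1-e^{-h|c_v|})$ and $hL\to0$,
$$g_v\ge\tfrac u2|c_v|\min\{h|c_v|,1\},\qquad g_v\ge(1-o(1))\,pe^{-\lambda}|c_v|\min\{|c_v|,L\}.\tag{12}$$

The part of (3) beyond $s_0$ is $w'_v=\mathbb E[e^{-s_0M}/M;\,v\in N(X)]$. We have $\sum_vw'_v\le\Psi(s_0)=o(e^{-\omega})$. If $c_v<0$, then also
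$$w'_v\le\Psi(s_0)\,\mathbb P_{s_0}(v\notin Z)=O(pd)\,\Psi(s_0),$$
because $z_v\ge u_v\ge u$. These two bounds give
$$\sum_vc_v^-w'_v=o\big(de^{-\omega}\min\{1,kA\}\big).\tag{13}$$

#### Case 1: $\lambda=O(1)$

Here $u=\Theta(1)$, $ht=\Theta(\lambda)$ and $\mu=\Theta(\lambda n)$. Choose $K\to\infty$ so slowly that $K^4\sigma\to0$ and $K^2\le k$. If $\lambda\to0$, require also $K^2\lambda\to0$. Call the users in $H=\{v:D_v>Kt\}$ *hubs*, and put
$$\hat g_v=|c_v|\min\{p|c_v|,K^2\lambda,1\},\qquad\hat S=\sum_v\hat g_v.$$
The definitions and (7) give
$$p\sum_{v\notin H}c_v^2=O(K\hat S),\qquad pnA=O(\hat S),\qquad\lambda\sum_{x\in H}D_x=O(\hat S).\tag{14}$$
We compare every user with the reference values
$$\beta^*=1-e^{-stu},\qquad\kappa_s=r-u-f_0(ht)\beta^*,\qquad\kappa=\int\Psi\kappa_s\,ds.$$
Here $\beta^*\sim stu$ and $\kappa_s\sim\mu/n$, so $\kappa\sim1/n$ by Lemma 4. Note that $\Gamma=\sum_vc_v(w_v-\kappa)$.

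**Step 1: the gain from hubs.** We claim that
$$\sum_{v\in H}c_v(w_v-\kappa)=\Omega\Big(\sum_{v\in H}\hat g_v/\mu\Big).\tag{15}$$
If $\lambda$ has a positive limit, then $\pi_v\to1$ on $H$. Lemma 1(a) gives $w_v-\kappa\ge(e^{-\lambda}-o(1))/\mu$, which suffices.

If $\lambda\to0$, average parts (a) and (c) of Lemma 1:
$$\sum_{v\in H}d_vw_v\ge\frac12\sum_{v\in H}d_v\Big(\frac{\pi_v^2}\mu+\frac{\pi_v}{\mu+d_v}\Big).$$
The expression in parentheses is $\Omega(\min\{pd_v,p\mu,1\}/\mu)$, and $p\mu=\Omega(K^2\lambda)$. So each summand is $\Omega(\hat g_v/\mu)$. On $H$ we have $c_v\ge d_v/2$ and $\kappa c_v=O(\hat g_v/(K\mu))$. This proves (15).

**Step 2: expansion for the other users.** The function $f_0+\chi_vf_1$ is $1$-Lipschitz and vanishes at $0$. By (4) and (6),
$$\mathbb P_s(v\in N(X))-\kappa_s=(u-u_v)-\chi_vf_1(ht)\beta^*+R_v,\tag{16}$$
where
$$|R_v|\le h|c_v|\beta^*+h\beta_v+h\sum_{x\in N[v]}|\beta_x-\beta^*|.$$
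We show that
$$\sum_{v\notin H}|c_vR_v|\le o(1)\big[(1+s\mu)\hat S+\lambda^2st\,nA\big].\tag{17}$$
By (5) and (14), the first two terms in the bound on $R_v$ contribute $O(K\sigma\hat S)$. We split the third term according to $x$.

*Terms with $x\in H$.* Here $|\beta_x-\beta^*|\le\min\{1,sD_x\}$, and
$$\sum_{v\in N[x]\setminus H}h|c_v|=O\big(\min\{K\lambda D_x,\ \mu A/d\}\big).$$
Hubs with $D_x\le K^2t$ therefore contribute $O(K^3\sigma\hat S)$ in total. A hub with $D_x>K^2t$ has $\hat g_x=\Omega(D_x\min\{K^2\lambda,1\})$. Its contribution is
$$O\big(D_x\min\{K\lambda,\ s\mu A/d\}\big)=O(1/K+s\mu A/d)\,\hat g_x.$$
Both amounts fit (17), because $A=o(d)$.

*Terms with $x\notin H$.* Let $Y=|N[x]\cap Z|$, $\zeta=\mathbb E_sY$ and $F_x=\sum_{y\in N[x]}|z_y-u|$. Since $0\le Y\le D_x$, Taylor's theorem gives
$$0\le\mathbb E_se^{-sY}-e^{-s\zeta}\le s^2\operatorname{Var}_sY\le s^2D_x(D_x-\zeta).$$
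Also $|\zeta-tu|\le|c_x|+F_x$ and $D_x-\zeta\le D_xht+F_x$. As $sD_x\le1$, we obtain
$$|\beta_x-\beta^*|\le s|c_x|+2sF_x+O(K^2\lambda s^2t^2).$$
Let $n_y=|N[y]\cap H|$. For $y\in H$ use $|z_y-u|\le1$. For $y\notin H$, (5) and (6) give
$$|z_y-u|\le h|c_y|+h\sum_{x'\in N[y]}\beta_{x'}\le h\big(|c_y|+n_y+sK^2t^2\big).$$
Consequently,
$$|\beta_x-\beta^*|\le s|c_x|+2sn_x+2sh\sum_{y\in N[x]\setminus H}(|c_y|+n_y)+O(K^3\lambda s^2t^2).$$
Multiply by $h|c_v|$ and sum over $v\notin H$ and $x\in N[v]\setminus H$. We use $2|c_vc_y|\le c_v^2+c_y^2$, the bounds $D_v,|c_v|\le Kt$ outside $H$, and $\sum_yn_y=\sum_{x\in H}D_x$. The total is at most
$$O(K^2\sigma)\,p\sum_{v\notin H}c_v^2+O(K^3\sigma)\,\lambda\sum_{x\in H}D_x+O(K^4\sigma)\,\lambda^2st\,nA.$$
With (14), this proves (17).

**Step 3: integration.** Define the total surplus
$$\Sigma=\int\Psi\sum_{v\notin H}g_v\,ds+\sum_{v\in H}c_v(w_v-\kappa).$$
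Hubs satisfy $pc_vL=o(\hat g_v)$. Hence (12), (15) and Lemma 4 give
$$\Sigma=\Omega(\hat S/\mu),\qquad\Sigma\ge(1-o(1))\frac{pe^{-\lambda}nQ}{\mu}=(1-o(1))\frac{pQ}{e^\lambda-1}.$$
Since $f_1(\lambda)d/\mu=p\theta$, Lemma 4 also gives
$$\int\Psi f_1(ht)\beta^*\,ds=\big(1+o(1)+O(1/d)\big)\frac{pe^{-\lambda}\theta}\mu.$$
The term $O(1/d)$ accounts for replacing $t$ by $d$. Since $\theta/d\le1/k$, (14) shows that it contributes $o(\hat S/\mu)$ after multiplication by $\sum_v|c_v|$.

Now multiply (16) by $\Psi c_v$, sum over $v\notin H$ and integrate. Using (17) and $\lambda^2t/\mu^2=\Theta(p\theta/\mu)$, we get
$$\Gamma=(1+o(1))\Sigma-\frac{p\theta}{e^\lambda-1}\Big(\frac1n\sum_{v\notin H}\tilde\chi_vc_v+o(A)\Big)+\sum_{v\notin H}c_vw'_v.$$
Here $\tilde\chi_v\in[0,1]$ is the average of $\chi_v(s)$ with weight $\Psi f_1(ht)\beta^*$. Part (1) follows from $\tilde\chi_vc_v\le c_v^+$ and (13).

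Under the assumptions of part (2) there are no hubs, and $g_v\sim pe^{-\lambda}c_v^2$. Moreover, $\frac1n\sum_v\tilde\chi_vc_v=(1+o(1))A$, and the last sum is $O(d\Psi(s_0))$. This proves part (2).

#### Case 2: $\lambda\to\infty$

Here $\mu\sim n$ and $p\theta\sim t/n$. Let $S=S(s)=\sum_vg_v$. Since $h\sim-\ln q$ and $(h+\ln q)t\to0$, we have $S(s)=(1+o(1))S(0)$. By (7) and (12), $S\ge uhnA/2$. By (4),
$$\sum_vc_v\mathbb P_s(v\in N(X))\ge S-\sum_vc_v^+\xi_v-h\sum_vc_v^-\beta_v.\tag{18}$$
Fix $\varepsilon\in(0,1/4)$, and let $R=\mathbb P(|Z|>\varepsilon n)$. Markov's inequality and Lemma 4 give
$$R\le e^{(1-\varepsilon)s_0n}\Psi(s_0)\le e^{-\varepsilon s_0n/2}.$$

**Step 1: comparison with an independent sample.** Let $X'$ contain each user independently with probability $1-r$. Let $Z'\subseteq Z'_v$ be the unreached sets of $X'$ and $X'\setminus N[v]$, respectively. Put $C=e^{-sn}(q+pe^s)^n$. From $M=n-|X|-|Z|$ we obtain
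$$\Psi=C\,\mathbb Ee^{s|Z'|}\ge C,\qquad\Psi z_v=Cu_v\,\mathbb Ee^{s|Z'_v|}.$$
In the last expression, the event $|Z'_v|>\varepsilon n$ contributes $\mathbb E[e^{-sM};\,v\in Z,\,|Z|>\varepsilon n]\le R$. Therefore
$$z_v\le u_ve^{\varepsilon sn}+R/\Psi,\qquad\xi_v\le se^{\varepsilon sn}u_v\Delta_v+R/\Psi,\tag{19}$$
where $\Delta_v=\mathbb E(|Z'_v|-|Z'|)$. Put $b_{vy}=|N[v]\cap N[y]|$. The chord bound in (11) gives
$$\Delta_v=\sum_y\big(r^{D_y-b_{vy}}-r^{D_y}\big)\le\sum_y\frac{b_{vy}}{D_y}.$$

**Step 2: the two losses in (18).** We have $\sum_vc_v^+u_v\le nu/h=o(nut)$. By (12), any $y$ with $|c_y|>\varepsilon t$ has $g_y=\Omega_\varepsilon(u\max\{D_y,t\})$.

Consider $\sum_vc_v^+u_v\Delta_v$. A user $y$ with $D_y<(1-\varepsilon)t$ contributes $o(nut)=o(ng_y)$. Since $\sum_yb_{vy}=\sum_{x\in N[v]}D_x$, the other users $y$ contribute at most
$$\frac1{(1-\varepsilon)t}\sum_vc_v^+u_v\sum_{x\in N[v]}D_x.$$
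In this sum, a user $x$ with $D_x>(1+\varepsilon)t$ contributes $o(nuD_x)=o(ng_x)$. For the remaining terms, note that $D_vu_v\le tu$ when $c_v>0$, because $ht\ge1$. Thus
$$\sum_vc_v^+u_v\Delta_v\le(1+3\varepsilon)tu\,nA+o(nS).\tag{20}$$

Next, $u_y>2u$ implies $|c_y|>(\ln2)/h$, and hence $u_y\le3hg_y$. Users with $c_v<0$ have $c_v^-,D_v\le t$. It follows that
$$hs\sum_vc_v^-\sum_{y\in N[v]}u_y\le hs\big(2ut\,nA+3ht^2S\big)=O(\sigma+s\lambda^2)S=o(1)(1+sn)S.\tag{21}$$

**Step 3: integration.** By (5) and (19)–(21), the right side of (18) is at least
$$S-(1+3\varepsilon)se^{\varepsilon sn}tu\,nA-o(1)(1+sn)e^{\varepsilon sn}S-2nAR/\Psi.$$
Multiply by $\Psi$ and integrate using Lemma 4. The result is at least
$$(1-o(1))\frac{S(0)}n-(1+O(\varepsilon))\,e^{-\lambda}\frac{tA}n-2s_0nAR.$$
The last term is $o(Ae^{-\omega})$, and $A\le d\min\{1,kA\}$. Apply (12) and (13), and let $\varepsilon\to0$. This proves part (1). ∎

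### S.6 Proof of Lemma 6

**Construction.** Note that $\ell=O(n/k)=o(n)$. Take $\lfloor n/(2(\ell+j+1))\rfloor$ disjoint cliques of size $\ell+j+1$. On the remaining $n'\sim n/2$ users, take an $\ell$-regular circulant graph. Its generators are $\pm1$ and $\ell/2-1$ further pairs $\pm a$, chosen uniformly without replacement from $2\le a<n'/2$.

Closed walks of length four at a user correspond to quadruples of generators with sum zero modulo $n'$. There are $O(\ell^2)$ such quadruples that contain $\pm1$ or have two entries equal up to sign. The expected number of the others is $O(n'^3(\ell/n')^4)$. We can therefore fix the generators so that each user lies on $o(\ell^3)$ closed walks of length four.

To connect the network, assign to each clique an edge $xy$ of the circulant graph. Choose these edges pairwise disjoint and not generated by $\pm1$. This is possible because any other generator provides a matching of size at least $n'/3$. Delete $xy$ and one clique edge $x'y'$, and add $xx'$ and $yy'$.

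The network is now connected, all degrees are unchanged, and each user has at most one new edge. We have $c_v\sim j/2$ on the cliques and $c_v\sim-j/2$ elsewhere. Since $j=O(\theta)=o(L)$, it follows that $A\sim j/4$ and $Q\sim j^2/4$. By Lemma 5(2), it remains to estimate $\chi_v$.

**The coefficients $\chi_v$.** By (5), $\beta_x\ge\frac s2\sum_{y\in N[x]}u_y=\Omega(st)$. Hence $f_1(hD_v)\bar\beta_v=\Omega(h^2st^3)$. The second derivative of $r^{D_v-J}$ in $J$ is at most $h^2$. So the lower and upper gaps in (11) are at most $h^2J^2/2$ and $h^2J(D_v-J)/2$, respectively. Thus
$$\chi_v=O\Big(\frac{\mathbb E_sJ^2}{st^3}\Big),\qquad1-\chi_v=O\Big(\frac{\mathbb E_s[J(D_v-J)]}{st^3}\Big).$$

Given $X$, users enter $T$ independently, each with probability at most $s$. If $v$ is in the circulant part, then
$$\mathbb E_sJ^2\le\sum_{x,x'\in N[v]}\big(s|N[x]\cap N[x']|+s^2D_xD_{x'}\big).$$
The intersection sizes count closed four-step walks at $v$ in which a step may stay in place. Only $O(t^2)$ of these walks use such a step or a new edge, and $o(t^3)$ use neither. Since $st\to0$, we get $\mathbb E_sJ^2=o(st^3)$ and $\chi_v=o(1)$.

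If $v$ is in a clique, at most one member of $N[v]$ lies outside that clique. Any two members $x,x'$ of the clique satisfy $|N[x]\setminus N[x']|\le2$. Therefore
$$\mathbb E_s[J(D_v-J)]\le s\sum_{x,x'\in N[v]}|N[x]\setminus N[x']|=O(st^2),$$
and $\chi_v=1-o(1)$. Lemma 5(2) now gives the stated formula. ∎
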